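# The Simulation Cost of Tight Reachability Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reachability function, as learned by the tool NeuReach, maps an initial set and a time to an estimate of the reachset. The known guarantee controls the probability of missing a state, but not the size of the estimate. We determine, up to constant factors in each fixed dimension $n\ge2$, how many simulations are needed to control both. The initial sets are scaled $\ell_q$ balls, $2\le q\le\infty$, with radii at most one and centers uniform in a cube of volume $V\ge1$. The average error must be at most $\epsilon$, and a fixed fraction of the answers must have volume within a fixed factor of the best ellipsoid. The learner may run $k$ further simulations after seeing a query. When error is measured on the boundary of the initial set, as in the NeuReach experiments, the optimal number of offline simulations is
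$$\Theta\Big(\frac V\epsilon\,\min\big\{L,\ ((k+1)\epsilon)^{-q/(n-1)}\big\}\Big).$$
This holds for time-varying $L$-Lipschitz vector fields on a unit horizon, when $L\gtrsim\log(1/\epsilon)$ and $k+1\lesssim1/\epsilon$. When error is measured in the interior, the answer in the same range is $\Theta(V/\epsilon)$. The lower bounds cover adaptive learners and arbitrary convex outputs. For the query distribution of NeuReach's planar benchmarks, with bounded $k$ and no bound on $L$, the optimal worst-case error after $N$ simulations is $\Theta(N^{-1/3})$.

**Keywords:** Reachability analysis · Data-driven methods · Lower bounds

## 1 Introduction

Monitoring and planning ask for reachsets of one system from many initial sets. Sun and Mitra [14] proposed to pay for these queries in advance by learning a *reachability function* $R(\mathcal X_0,t)$ from simulations. Their tool NeuReach returns ellipsoids, and they prove that its error exceeds its empirical loss by $O(N^{-1/2})$ on $N$ independent samples. They explicitly leave conservatism without a guarantee. Since a large enough set has no error, the cost of amortization becomes a meaningful question only when volume is constrained too.

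In this paper, we answer that question in fixed dimension. The answer turns on a design choice in the experiments of [14]. To save samples, initial states are drawn from the *boundary* of $\mathcal X_0$, because an ellipsoid that contains the image of the boundary under a flow contains the whole reachset. This is natural for one initial set. A reachability function, however, is trained before the initial set is known, and almost surely none of its simulations starts on the boundary where it will be tested. Simulations that start inside may underestimate the reachset, and those that start outside may greatly overestimate it.

We show that the price of this mismatch is set by the curvature of the initial set and by the Lipschitz constant $L$ of the dynamics. Table 1 lists the main cases.

| Error measured on | $L$-Lipschitz vector fields | Arbitrary simulators |
|---|---|---|
| interior of a ball or box | $V/\epsilon$ | $V/\epsilon$ |
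| boundary of a ball | $V\min\{L/\epsilon,\ \epsilon^{-(n+1)/(n-1)}\}$ | $V\epsilon^{-(n+1)/(n-1)}$ |
| boundary of a box | $VL/\epsilon$ | no finite number |

Table 1: Optimal order of the number of offline simulations for small average error $\epsilon$ and constant-factor volume. Here $n\ge2$ is fixed, $L\gtrsim\log(1/\epsilon)$, and each query may use a bounded number of further simulations.

**Contributions.** (1) We construct smooth systems that force the costs in Table 1 on every learner with convex outputs (Theorem 3). (2) We give a learner that matches them (Theorem 2). On balls it needs no regularity of the simulator beyond measurability. (3) In the same setting, we determine the trade-off between offline and query-time simulations (Theorem 1). For spheres and arbitrary simulators, it is $(N/V)^{n-1}k^2\asymp\epsilon^{-(n+1)}$ for $1\le k\lesssim1/\epsilon$.

## 2 Related work

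**Data-driven reachability analysis.** Scenario optimization fits an ellipsoid to the reachset of one initial set using $O(1/\epsilon)$ samples in fixed dimension [5]. This is the purely online end of our trade-off. DryVR [7] learns a sensitivity bound from simulations. Lew et al. [9,10] bound the Hausdorff error of convex hulls of samples from a fixed initial set, including samples from its boundary. Our model and error measure come from [14].

**Lower bounds for reachability.** The closest lower bounds that we know are due to Liu, Tabbara, Sibai and Mallada [11,12]. They show that recovering one reachset in Hausdorff distance from independent endpoints has a cost that grows like $e^{nLT}$ with the horizon $T$. Dietrich et al. [6] discuss the exponential cost of reaching zero violation probability under a Lipschitz condition. These results concern one reachset and stronger notions of accuracy. Ours concern missed probability and volume over a family of initial sets, and they allow adaptive simulations. In our setting the cost grows at most linearly in $LT$.

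**Coresets and sampling.** Lemma 1 is a form of the kernels of Agarwal, Har-Peled and Varadarajan [1], and Nekrich and Smid [13] use coresets to answer range queries on a given point set. Our leave-one-out estimates follow the sampling lemma of Gärtner and Welzl [8]. Counting insertions by the growth of a volume is familiar from online coresets [15]. The lower bound combines Assouad's bit-flipping method [2] with the cap scaling known from random polytopes [3]. The new ingredients are the transfer of leave-one-out bounds to a boundary that carries no samples, the rule for placing online simulations, and the hard systems.

## 3 Problem setup and an overview of the results

**Systems.** Fix $n\ge2$ and rescale time so that the horizon is $1$. A simulation from $x\in\mathbb R^n$ returns the whole trajectory $\xi(x,\cdot)$. For $L<\infty$, let $\mathcal S_L$ consist of the flows of $\dot x=F(x,t)$, where $F$ is continuous and $L$-Lipschitz in $x$. On a horizon $T$, the parameter $L$ stands for the Lipschitz constant times $T$. Let $\mathcal S_\infty$ consist of all Borel maps $\xi:\mathbb R^n\times[0,1]\to\mathbb R^n$.

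**Queries.** Fix $q\in[2,\infty]$ and let $B_q$ be the unit $\ell_q$ ball. A query is a pair $(\mathcal X_0,t)$ with
$$\mathcal X_0=c+B,\qquad B=\operatorname{diag}(r)B_q .$$
The center $c$ is uniform on $[0,D]^n$, where $D\ge1$ and $V=D^n$. The radii $r\in(0,1]^n$ and the time $t\in(0,1]$ have arbitrary fixed laws, and $c,r,t$ are independent. Balls and boxes arise from $q=2$ and $q=\infty$. The test point $x_0$ is drawn from either the *interior law*, which is uniform on $\mathcal X_0$, or the *boundary law*, which is normalized surface measure on $\partial\mathcal X_0$.

**Learners.** An $(N,k)$-*learner* runs at most $N$ offline simulations, receives a query, runs at most $k$ online simulations, and returns a convex set $R$. It may be randomized and adaptive, and is only required to be measurable. NeuReach has $k=1$, since it centers its ellipsoid on the trajectory from $c$.

Let $v(\mathcal X_0,t)$ be the infimum of the volumes of ellipsoids containing $\xi(\mathcal X_0,t)$. The *error* of the learner on $\xi$ is
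$$\Pr[\xi(x_0,t)\notin R],$$
and the learner is $(K,\beta)$-*tight* on $\xi$ if
$$\Pr[\operatorname{vol}R\le K\,v(\mathcal X_0,t)]\ge\beta .$$
Both probabilities include the query and the learner's randomness. Let $N^*(\epsilon,k,L)$ be the least $N$ for which some $(N,k)$-learner has error at most $\epsilon$ and is $(K,\beta)$-tight on every system in $\mathcal S_L$.

Unless stated otherwise, constants depend only on $n,q,K,\beta$ and the laws of $r$ and $t$. They never depend on $\epsilon,N,k,L$ or $V$.

**Theorem 1.** *Fix $K>1$ and $\beta\in(0,1)$. There are $a_0,C_0>0$ such that, if $(k+1)\epsilon\le a_0$ and $C_0\log(1/\epsilon)\le L\le\infty$, then*
$$
N^*(\epsilon,k,L)\asymp
\begin{cases}
\dfrac V\epsilon&\text{for the interior law},\\[2mm]
\dfrac V\epsilon\min\big\{L,\ ((k+1)\epsilon)^{-q/(n-1)}\big\}&\text{for the boundary law}.
\end{cases}
$$
*For $q=\infty$, the second entry of the minimum is $\infty$. If $k\ge C_0/\epsilon$, then $N^*=0$ for both laws. If the radii are bounded away from zero, the same statements hold for $\beta=1$.*

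The order does not depend on $K$ or $\beta$. Up to constants, being within a factor $1.01$ on 99% of the queries costs the same as being within a factor $10^6$ on 1% of them. Section 4 proves the upper bounds and Section 5 proves the lower bounds.

## 4 Design of an optimal learner

### 4.1 Reachability with kernels

Put $\kappa=K^{1/(2n)}>1$. For a given query, write $f=\xi(\cdot,t)$, and let $\|\cdot\|$ be the norm with unit ball $B$. Finite families of points may contain repetitions, and a maximum over an empty family is zero. A *kernel* of a finite family $S$ is a subfamily $Z$ such that
$$\max_S|\varphi\circ f|\le\kappa\max_Z|\varphi\circ f|\qquad\text{for every affine }\varphi:\mathbb R^n\to\mathbb R .$$

**Lemma 1.** *Every finite family has a kernel of size at most $d=d(n,\kappa)$.*

*Proof.* Assume that $S$ is nonempty. The functions $\varphi\circ f$ on $S$ form a space of dimension at most $n+1$. Give it the maximum norm, and put $\eta=1-1/\kappa$. Its unit sphere has an $\eta$-net of size at most $d=(1+2/\eta)^{n+1}$. For each function in the net, put into $Z$ a point where it has modulus one. Every function of norm one then has modulus at least $1-\eta=1/\kappa$ somewhere on $Z$. □

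The learner has three steps.

(i) **Offline.** Simulate a family $P$ of $N$ independent uniform points in $\Omega=[-2,D+2]^n$.

(ii) **Online.** This step is used only for the boundary law, and has a parameter $\delta\in(0,1/2]$. For $u\in\partial B$ and $s\in[0,\delta]$, put
$$\hat c=c+\tfrac{1+s}2u,\qquad\text{so that}\qquad c+u=\hat c+\tfrac{1-s}2u. \tag{1}$$
The half-size body $\hat c+B/2$ contains $c+u$ and protrudes slightly from $\mathcal X_0$. Let $Z(\hat c)$ be the first kernel of $P\cap(\hat c+B/2)$ of size at most $d$, in a fixed ordering of index sets. Call $(u,s)$ *exposed* if $Z(\hat c)\not\subseteq\mathcal X_0$.

Let $\nu$ be the product of normalized surface measure on $\partial B$ and the uniform law on $[0,\delta]$. If exposed pairs have positive measure, draw $k$ independent pairs from $\nu$ conditioned on being exposed, and simulate the corresponding points $c+u$.

(iii) **Output.** Let $S$ consist of $P\cap\mathcal X_0$ and the online points. Let $E$ be the minimum-volume ellipsoid containing $f(S)$, taken within the affine hull of $f(S)$. Return $E$ dilated by $\kappa^2$ about its center. If $S$ is empty, return the empty set.

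Deciding whether a pair is exposed requires no new simulation. The offline points outside $\mathcal X_0$ are never fitted. They only indicate where the online simulations should go.

### 4.2 Probabilistic correctness and tightness

**Theorem 2.** *The learner satisfies $\operatorname{vol}R\le K\,v(\mathcal X_0,t)$ on every query. Fix $t$ and $r$ with $\max_i r_i\le\chi\min_i r_i$, and put $\lambda=(N+1)\operatorname{vol}(B)/V$. Conditional on $r$ and $t$, the error is at most*

*(a) $C/\lambda$ for the interior law and $\xi\in\mathcal S_\infty$;*

*(b) $C\big(\delta^{(n-1)/q}/(k+1)+1/(\lambda\delta)\big)$ for the boundary law, $q<\infty$ and $\xi\in\mathcal S_\infty$;*

*(c) $C(1+L)/\lambda$ for the boundary law, $L<\infty$ and $\xi\in\mathcal S_L$.*

*Here $C$ depends only on $n,q,K,\chi$.*

The learner does not need to know $L$. The idea behind (b) and (c) is to move the center. A boundary point of a random body is also an interior point of a smaller random body, and there it can be exchanged with an offline sample.

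*Proof.* Since $S\subseteq\mathcal X_0$, we have $\operatorname{vol}R=\kappa^{2n}\operatorname{vol}E\le Kv(\mathcal X_0,t)$.

Say that $x$ *escapes* a family $Y$ if $|\varphi(f(x))|>\kappa\max_Y|\varphi\circ f|$ for some affine $\varphi$. If $f(x_0)\notin R$, separation gives an affine $\varphi$ with
$$|\varphi(f(x_0))|>\kappa^2\max_S|\varphi\circ f|. \tag{2}$$
Indeed, take $\varphi$ vanishing at the center of $E$, or $\varphi=1$ if $S$ is empty. In particular, a missed point escapes every subfamily of $S$.

A member of a family that escapes the other members belongs to every kernel. Hence at most $d$ members do so. Apply this to those of $N+1$ independent uniform points in $\Omega$ that fall in a Borel set $U\subseteq\Omega$. Exchangeability gives
$$\int_U\Pr[x\text{ escapes }P\cap U]\,dx\le\frac{d\operatorname{vol}\Omega}{N+1}\le\frac{5^ndV}{N+1}. \tag{3}$$
Taking $U=\mathcal X_0$ proves (a).

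For the other parts, let $\mu$ be the cone measure on $\partial B$, defined by $\mu(U)=\operatorname{vol}([0,1]U)/\operatorname{vol}B$. Its density with respect to surface measure is proportional to the distance from the origin to the tangent hyperplane. This distance lies between $\min_i r_i$ and $\sqrt n\max_i r_i$. Therefore normalized surface measure is at most $\sqrt n\chi\,\mu$. We also use the polar formula
$$dx=n\operatorname{vol}(B)\,\rho^{n-1}\,d\rho\,d\mu(u),\qquad x=\rho u. \tag{4}$$

*Part (b).* Write $x_0=c+u$ and draw an independent uniform $s\in[0,\delta]$. Given $P$, $c$ and the event that $(u,s)$ is exposed, the test point and the $k$ online points are independent and identically distributed. The test point then escapes the online points with probability at most $d/(k+1)$.

If $(u,s)$ is not exposed, then $Z(\hat c)\subseteq S$. By (2) and the kernel property, a missed point escapes $P\cap(\hat c+B/2)$. So the error is at most
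$$\frac d{k+1}\Pr[(u,s)\text{ is exposed}]+\Pr[x_0\text{ escapes }P\cap(\hat c+B/2)]. \tag{5}$$

Both events are determined by $(P,\hat c,u,s)$. Given $(u,s)$, the point $\hat c$ is uniform on a cube of volume $V$ inside $\Omega_1=[-1,D+1]^n$, and $\operatorname{vol}\Omega_1\le3^nV$. The law of $(\hat c,u,s)$ is thus at most $C$ times the product of the uniform law on $\Omega_1$, the measure $\mu$, and the uniform law on $[0,\delta]$. It suffices to bound both events for fixed $\hat c\in\Omega_1$, with $u\sim\mu$, $s$ and $P$ independent.

By (1) and (4), the point $x_0$ then has density at most $C/(\delta\operatorname{vol}B)$ on $\hat c+B/2\subseteq\Omega$. By (3), the second term of (5) is at most $C/(\lambda\delta)$.

For the first term, fix $P$ as well, which fixes $Z(\hat c)$. Write a point of this kernel as $\hat c+b/2$ with $\|b\|\le1$. If it lies outside $\mathcal X_0$, then $\|(b+u)/2+su/2\|>1$, so $\|(b+u)/2\|>1-\delta/2$. Clarkson's inequality [4] states that, for $2\le q<\infty$,
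$$\Big\|\frac{b+u}2\Big\|^q+\Big\|\frac{b-u}2\Big\|^q\le\frac{\|b\|^q+\|u\|^q}2 .$$
It gives $\|u-b\|\le\tau:=2(q\delta/2)^{1/q}$.

The cone over the set of such $u$ lies in $[0,1]b+\tau B$. For $\tau\le1$, this set is covered by at most $2/\tau$ translates of $2\tau B$. Thus these $u$ have $\mu$-measure at most $2^{n+1}\tau^{n-1}$, and this bound is trivial for $\tau>1$. A union bound over the kernel shows that exposure has probability at most $C\delta^{(n-1)/q}$. This proves (b).

*Part (c).* Write $x_0=c+u$, draw $s$ uniformly from $(1/2,1]$, and now put $\hat c=c+(1-s)u$. Then $x_0=\hat c+su$ and $\hat c+sB\subseteq\mathcal X_0$. Call $x$ a *record* for a family $Y$ if $1/2<\|x-\hat c\|\le1$ and $x$ escapes
$$\{y\in Y:\|y-\hat c\|\le\|x-\hat c\|\}.$$
A missed test point is a record for $P$.

As in (b), at the cost of a constant factor we may fix $\hat c\in\Omega_1$ and take $u\sim\mu$. By (4), $x_0$ then has density at most $C/\operatorname{vol}B$ on $\hat c+B\subseteq\Omega$. Take $N+1$ independent uniform points in $\Omega$, and let $W$ count those that are records for the other $N$. By exchangeability, $x_0$ is a record with probability at most $C\,\mathbb E[W]/\lambda$. It remains to prove $\mathbb E[W]\le C(1+L)$.

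Call a point *inner* if it lies in $\hat c+B/2$. Conditioning on the number of points in $\hat c+B$ shows that the event of at most $n$ inner points contributes at most
$$\sup_{m\ge0}\ m\Pr[\operatorname{Bin}(m,2^{-n})\le n]\le C$$
to $\mathbb E[W]$. So condition on there being more than $n$ inner points. The first $n+1$ of them by index, $y_0,\dots,y_n$, are independent and uniform in $\hat c+B/2$.

Put $\hat f=(f-f(\hat c))/\max_i r_i$. By Grönwall's inequality, $f$ and $f^{-1}$ are $e^L$-Lipschitz. Hence $|\hat f|\le\sqrt n\,e^L$ on $\hat c+B$, and $\hat f(y_i)$ has density at most $Ce^{nL}$. The probability that $\hat f(y_i)$ lies within distance $\eta$ of a given proper affine subspace is therefore at most $Ce^{(2n-1)L}\eta$.

Let $\Delta$ be the absolute determinant of the vectors $(1,\hat f(y_i))$, $0\le i\le n$. It is the product, over $1\le i\le n$, of the distances from $\hat f(y_i)$ to the affine hull of its predecessors. Integrating the last tail bound gives
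$$\mathbb E\log^+(1/\Delta)\le C(1+L). \tag{6}$$

Insert the points of $\hat c+B$ in increasing order of $\|y-\hat c\|$. Ties have probability zero. Let $H\subseteq\mathbb R^{n+1}$ be the convex hull of the vectors $\pm(1,\hat f(y))$ inserted so far. After the inner points, $\operatorname{vol}H\ge\Delta/(n+1)!$. At the end, $\operatorname{vol}H\le Ce^{nL}$.

When a record $x$ arrives, put $p=(1,\hat f(x))$. There is a linear functional $\ell$ with $|\ell|\le1$ on $H$ and $\ell(p)>\kappa$. Let $\gamma=(\kappa-1)/(\kappa+1)$. On the set $(1-\gamma)p+\gamma H$ we have $\ell>(1-\gamma)\kappa-\gamma=1$. This set lies in the new hull and is disjoint from $H$. Each record therefore multiplies the volume by at least $1+\gamma^{n+1}$. It follows that $W\le C(1+L+\log^+(1/\Delta))$, and (6) finishes the proof. □

*Proof of the upper bounds in Theorem 1.* Choose $r_0>0$ with $\Pr[\min_i r_i\ge r_0]\ge\beta$. Run the learner on these queries, and return $\mathbb R^n$ on the others. On the former queries, $\chi=1/r_0$ is admissible and $\lambda\gtrsim N/V$.

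Parts (a) and (c) give $N=O(V/\epsilon)$ and $N=O(VL/\epsilon)$. In (b), take $\delta=(a(k+1)\epsilon)^{q/(n-1)}$ for a small constant $a$, and $N=O(V/(\epsilon\delta))$.

Finally, if $k\ge d/\epsilon$, draw $k$ online points from the test law and apply step (iii). The error is at most $d/(k+1)$, with no offline simulation. □

**Remark.** Some lower restriction on $L$ is necessary in Theorem 1, because $Ve^{O(1+L)}$ simulations give zero error. On queries with $\min_i r_i\ge r_0$, a grid of mesh $\Theta(\eta)$ puts each point of $\mathcal X_0$ within $\eta$ of a grid point in $\mathcal X_0$. The reachset then lies within $e^L\eta$ of the fitted ellipsoid $E$. It also contains a ball of radius $e^{-L}r_0$, so every half-width of $E$ is at least $e^{-L}r_0-e^L\eta$. If $\eta$ is a small multiple of $e^{-2L}$, the dilated ellipsoid contains the reachset.

## 5 Lower bounds

**Theorem 3.** *Fix $K\ge1$ and $\beta\in(0,1]$. There are $a\in(0,1)$ and $C>0$ with the following property. Suppose that $\delta,w\in(0,a]$ satisfy*
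$$(k+1)\,w^{n-1}\le a\,\delta^{(n-1)/q},\qquad N\delta w^{n-1}\le aV. \tag{7}$$
*Then there is a family of systems with smooth vector fields, all in $\mathcal S_L$ for $L=C(1/\delta+\log(1/w))$, such that every $(N,k)$-learner that is $(K,\beta)$-tight on the family has error at least $am$ on one of its members. Here $m=w^{n-1}$ for the boundary law, and $m=\delta w^{n-1}$ for the interior law.*

The systems stretch one coordinate so strongly that the top layer of an initial set, of thickness $\delta$, determines the size of its reachset. Rare hidden cells of width $w$ are pushed slightly upward before the stretching. A learner that allows for such a cell is not tight when there is none. A learner that does not allow for it misses the cell when it is there.

### 5.1 Hard systems

Put $\theta=\beta/10$. Choose $r_0,t_0\in(0,1]$ such that the events $\min_i r_i<r_0$ and $t<t_0$ each have probability at most $\theta$. Let $A$ be a large constant, fixed in Lemma 3, and put $J=\lceil5/(\theta\delta)\rceil$. The constant $a$ is chosen last, and no other constant depends on it.

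Write $x=(x_1,\bar x)\in\mathbb R\times\mathbb R^{n-1}$. A system is indexed by an offset $o\in[0,J)$ and by bits $\sigma=(\sigma_j)_{j\in\mathbb Z^n}$. Define
$$z(x)=(x_1/\delta+o,\ \bar x/w),\qquad\Gamma=[\theta,1-\theta]\times[1/4,3/4]^{n-1}.$$
We call $z_1$ the *height*. *Cell* $j$ is the set $z^{-1}(j+[0,1)^n)$, and its *core* is $z^{-1}(j+\Gamma)$. Its *base* is its projection to the last $n-1$ coordinates. The cell is *active* if $\sigma_j=1$.

The motion has three phases, each with its own clock $\tau\in[0,1]$.

(i) **Rescale.** Move $x$ along $(\delta^{-\tau}x_1+\tau o,\ w^{-\tau}\bar x)$, which ends at $z(x)$. The vector field is affine, with Lipschitz constant $\max\{\log(1/\delta),\log(1/w)\}$.

(ii) **Push.** Fix a smooth $\psi\ge0$, compactly supported in $(0,1)^n$ and equal to $1$ on $\Gamma$. Follow the field $\sum_j\sigma_j\psi(z-j)e_1$, whose Lipschitz constant is $O(1)$. Every point stays in its unit cube. The core of an active cell $j$ ends at height at least $j_1+1-\theta$.

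(iii) **Stretch.** Fix a smooth $J$-periodic function $h$ with $0\le h\le AJ$ and $h(y)=Ay$ on $[1,J-1]$. Move the first coordinate along the diffeomorphisms
$$g_\tau(y)=\int_0^y e^{\tau h(s)}\,ds .$$
The vector field $(\partial_\tau g_\tau)\circ g_\tau^{-1}$ has derivative $h\circ g_\tau^{-1}$, so it is $AJ$-Lipschitz.

Run each phase in a time interval of length $t_0/3$, using a fixed smooth clock that is constant near the endpoints. Set the field to zero after time $t_0$. The resulting field is smooth, with Lipschitz constant at most $C(1/\delta+\log(1/w))$. The whole trajectory from $x$ depends on $\sigma$ only through the bit of the cell containing $x$.

### 5.2 Proof of the lower bounds

Let $\zeta=(c_1+r_1)/\delta+o$ be the greatest height in $\mathcal X_0$. Call a query *regular* if
$$\min_i r_i\ge r_0,\qquad t\ge t_0,\qquad\zeta\bmod J\in[2/\delta+1,\,J-2],\qquad\zeta\bmod1\in[2\theta,\,1-2\theta].$$
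If $o$ is uniform, then so is $\zeta\bmod J$. The query then fails to be regular with probability at most
$$2\theta+(2/\delta+3)/J+4\theta\le7\theta. \tag{8}$$

Let $\tilde z_1(x)$ be the height of $x$ after phase (ii). For a regular query, these heights for $x\in\mathcal X_0$ lie in one translate of $[1,J-1]$ by a multiple of $J$. On that interval, $g_1(y)$ is an affine function of $e^{Ay}$. So after an affine change of output coordinates, which does not depend on $\sigma$, the state at time $t$ is
$$\Phi_\sigma(x)=\big(e^{A(\tilde z_1(x)-\zeta)},\ \bar x-\bar c\big),\qquad x\in\mathcal X_0. \tag{9}$$
Affine changes preserve convexity and volume ratios, so we use these coordinates for regular queries.

A *top cell* is a cell with $j_1=\lfloor\zeta\rfloor$ that meets $\mathcal X_0$. Put
$$M=(\delta^{1/q}/w)^{n-1}.$$
By (7), $M\ge(k+1)/a$.

**Lemma 2.** *There are constants $C_1\ge1$ and $a_1>0$ such that the following holds for small $a$ and every regular query. The bases of the top cells lie within distance $C_1\delta^{1/q}$ of $\bar c$, and there are at most $C_1M$ top cells. At least $a_1M$ of them are* good, *meaning that $x_0$ lies in the core with probability at least $a_1m$.*

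*Proof.* Take $a\le r_0$. For $q<\infty$, the upper boundary of $\mathcal X_0$ is the graph
$$x_1=c_1+r_1(1-b(\bar x))^{1/q},\qquad b(\bar x)=\sum_{i\ge2}\Big|\frac{x_i-c_i}{r_i}\Big|^q .$$
A point of $\mathcal X_0$ in a top cell has $x_1\ge c_1+r_1-\delta$, and hence $b(\bar x)\le q\delta/r_0$. Since $w\le\delta^{1/q}$, the first two claims follow. For $q=\infty$ they are immediate.

For a small constant $a_2$, the upper boundary over the cube $|\bar x-\bar c|_\infty\le a_2\delta^{1/q}$ lies within $\theta\delta/2$ of the level $c_1+r_1$. For $q<\infty$ this follows from $(1-b)^{1/q}\ge1-b$, and for $q=\infty$ the face is flat. When $a$ is small, $M$ is large, so this cube contains at least $a_2^{n-1}M$ whole bases of top cells.

Consider one of these cells. By regularity, all heights in $[\zeta-\theta,\zeta]$ have fractional part in $[\theta,1-\theta]$. So the core contains the upper boundary over a cube of side $w/2$. It also contains the layer of $\mathcal X_0$ of thickness $\theta\delta/2$ below that piece of boundary. These sets have area at least $(w/2)^{n-1}$ and volume $(\theta\delta/2)(w/2)^{n-1}$, respectively. The surface area and volume of $\mathcal X_0$ are at most those of $[-1,1]^n$, which proves the last claim. □

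Let $\sigma^j$ denote $\sigma$ with cell $j$ made active.

**Lemma 3.** *For a large constant $A$ and small $a$, the following holds. Suppose that the query is regular, that $\sigma$ has no active top cell, and that a convex set $R$ satisfies $\operatorname{vol}R\le Kv(\mathcal X_0,t)$ for the system $\sigma$. Then for every good cell $j$,*
$$\Pr_{x_0}[\Phi_{\sigma^j}(x_0)\notin R]\ge a_1m .$$

*Proof.* Under $\sigma$, points in top cells do not move in phase (ii), and all other points of $\mathcal X_0$ stay below height $\lfloor\zeta\rfloor$. By (9), the reachset lies in $\Pi=[0,1]\times[-1,1]^{n-1}$. Thus $\operatorname{vol}R\le C_2$, where $C_2$ depends only on $n$ and $K$.

Under $\sigma^j$, points of $\mathcal X_0$ outside cell $j$ still map into $\Pi$. Points in the core of $j$ reach height at least $\lfloor\zeta\rfloor+1-\theta\ge\zeta+\theta$. If $R$ contains no image of a point of $\mathcal X_0$ in this core, we are done by the definition of a good cell. So assume that $R$ contains a point $y^*$ with $y_1^*\ge e^{A\theta}$ and $|\bar y^*|_\infty\le1$.

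Let $Q=[-r_0/(2n),r_0/(2n)]^{n-1}$, and write $|\cdot|$ for $(n-1)$-dimensional volume. Every vertical chord of $\mathcal X_0$ over $\bar c+Q$ has length at least $r_0$. Under either test law, the distribution of $\bar x_0-\bar c$ is therefore at least a constant $a_3$ times Lebesgue measure on $Q$.

Let $Y$ be the projection of $R\cap\Pi$ to the last $n-1$ coordinates. The test point is missed whenever $\bar x_0-\bar c\in Q\setminus Y$ and $\bar x_0$ is outside the base of $j$. If $|Y|\le|Q|/2$, the miss probability is at least $a_3(|Q|/2-w^{n-1})$. This exceeds $a_1m$ for small $a$.

It remains to exclude $|Y|>|Q|/2$. A bounded convex set contains a simplex with at least a dimension-dependent fraction of its volume. So $Y$ would contain a simplex of volume at least a constant $a_4$. Lift its $n$ vertices to $R\cap\Pi$, add $y^*$, and form the determinant with rows $(1,y)$ for these $n+1$ points.

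Expand this determinant along the column of first coordinates $y_1$. The term of $y^*$ has modulus at least $a_4e^{A\theta}$. Each of the other $n$ terms has modulus at most $n!$, since all its entries lie in $[-1,1]$. By convexity,
$$n!\,C_2\ge n!\operatorname{vol}R\ge a_4e^{A\theta}-n\cdot n!\,.$$
This fails once $A$ is a large enough constant. □

*Proof of Theorem 3.* Draw $o$ uniformly, and independently make each cell active with probability $\pi=\theta/(C_1M)$. We bound the average error from below. Say that a simulation *touches* the cell in which it starts. Let $G$ be the event that

- the query is regular and no top cell is active,
- the answer satisfies $\operatorname{vol}R\le Kv(\mathcal X_0,t)$, and
- the offline simulations touch at most $a_1M/4$ top cells.

The volume condition has probability at least $\beta=10\theta$. By Lemma 2, the probability that the query is regular and has an active top cell is at most $C_1M\pi=\theta$.

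Now condition on $o,\sigma,r,t$ and the learner's random seed. This fixes the offline simulations, while $c$ remains uniform. A given cell is a top cell of a regular query only if $c_1$ lies in a given interval of length $\delta$ and $\bar c$ lies in a given cube of side $2C_1\delta^{1/q}$. This has probability $O(\delta Mw^{n-1}/V)$. By Markov's inequality and (7), the probability that the query is regular and the third condition fails is
$$O(N\delta w^{n-1}/V)=O(a),$$
which is at most $\theta$ for small $a$. Together with (8), this gives $\Pr[G]\ge\theta$.

For small $a$ we also have $k\le aM\le a_1M/4$. So on $G$, at least $a_1M/2$ good cells are untouched by all simulations, offline or online.

Fix $o$, a regular query and the seed. For a good cell $j$, let $G_j$ be the set of $\sigma$ for which $G$ holds and $j$ is untouched. Then
$$\sum_j\Pr_\sigma[G_j]\ge\frac{a_1M}2\Pr_\sigma[G].$$
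Let $G_j^+=\{\sigma^j:\sigma\in G_j\}$. By independence of the bits,
$$\Pr_\sigma[G_j^+]=\frac\pi{1-\pi}\Pr_\sigma[G_j].$$
The sets $G_j^+$ are disjoint, because $j$ is the only active top cell on $G_j^+$.

For $\sigma\in G_j$, induction on the simulations shows that the learner makes the same calls and sees the same trajectories on $\sigma^j$ as on $\sigma$. It thus returns the same set $R$. By Lemma 3, its miss probability on $G_j^+$ is at least $a_1m$. Summing over $j$ and averaging, the error is at least
$$\Pr[G]\cdot\frac{a_1M}2\cdot\pi\cdot a_1m\ \ge\ \frac{\theta^2a_1^2}{2C_1}\,m .$$
This is at least $am$ for small $a$, and some member of the family has at least the average error. □

*Proof of the lower bounds in Theorem 1.* Take $a$ and $C$ from Theorem 3. For the boundary law, put
$$w^{n-1}=\frac{2\epsilon}a,\qquad\delta=\max\Big\{\frac{2C}L,\ \Big(\frac{2(k+1)\epsilon}{a^2}\Big)^{q/(n-1)}\Big\}.$$
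If $L=q=\infty$, take instead an arbitrarily small $\delta>0$. For small $a_0$ and large $C_0$, we have $\delta,w\le a$, the first condition of (7) holds, and $C(1/\delta+\log(1/w))\le L$. If the second condition of (7) held too, the error would be at least $2\epsilon$. Hence $N^*>a^2V/(2\epsilon\delta)$, as claimed.

For the interior law, take $\delta=a$ and $w^{n-1}=2\epsilon/a^2$. The same argument gives $N^*>a^2V/(2\epsilon)$. □

### 5.3 Consequences for the benchmark distributions

The two planar benchmarks of [14] use the boundary law on discs, with center uniform in a unit square and radius uniform in $[0,1/2]$. The F-16 benchmark uses boxes.

**Corollary 1.** *Fix $K>1$, $\beta\in(0,1]$ and $k\ge0$, and use the boundary law. Consider learners that are $(K,\beta)$-tight on all systems with smooth, globally Lipschitz vector fields, and their worst-case error over these systems.*

*(a) For the planar query distribution above, the optimal error is $\Theta(N^{-1/3})$ as $N\to\infty$, with constants that may also depend on $k$.*

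*(b) For boxes in any dimension $n\ge2$, the error is $\Omega(1/(k+1))$, however large $N$ is.*

Part (a) is consistent with the $O(N^{-1/2})$ generalization bound of [14], which includes the empirical loss and a coefficient that depends on the model. It shows that this bound cannot be strengthened to an $O(N^{-1/2})$ error guarantee with constant-factor volume, uniformly over systems. No choice of network, loss, sampling scheme or convex representation achieves that. Part (b) shows that, without a bound on $L$, offline work on boxes saves at most a constant fraction of the online simulations.

*Proof.* For the upper bound in (a), use no online simulations. The output then does not depend on $\delta$, so we may take $\delta=\min\{1/2,\lambda^{-2/3}\}$ in Theorem 2(b). Since the error is also at most one, at radius $\rho$ it is $O(\lambda^{-1/3})=O(N^{-1/3}\rho^{-2/3})$. This is integrable over $\rho\in(0,1/2]$.

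For the lower bound in (a), apply Theorem 3 with $\delta=(a/N)^{2/3}$ and $w=a\delta^{1/2}/(k+1)$. For (b), take $w^{n-1}=a^{n-1}/(k+1)$ and choose $\delta$ small enough for (7). □

## 6 Conclusion

We determined the simulation cost of accurate and tight reachability functions on random $\ell_q$ balls, for $q\ge2$, fixed dimension and $L\gtrsim\log(1/\epsilon)$. With $k+1\lesssim1/\epsilon$, measuring error on the boundary multiplies the offline cost by $\min\{L,((k+1)\epsilon)^{-q/(n-1)}\}$, and fitted ellipsoids attain this cost.

The results have several limitations. The constants are not sharp in $n$ or $K$, and we count simulations rather than computation. The error is an average over queries and training runs. The lower bounds concern the full state of worst-case time-varying systems, so they do not say that any particular benchmark system is hard. The exact cost for $L=o(\log(1/\epsilon))$, and for general convex initial sets, remains open.
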